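\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\code}{\mathrm{code}}
\newcommand{\rul}{\mathrm{rule}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Many means from one sampler; or,\\ quantum Monte Carlo matches quasi-Monte Carlo\\ up to logarithms}
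\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we have the code for a random vector taking values in a known finite subset $V$ of a normed space. How well can a quantum algorithm estimate its mean, with constant confidence, by running the code $n$ times? We compare this with the best average of $n$ points from the support, chosen by someone who knows the distribution. In the worst case over distributions on $V$, the two errors agree up to a factor of $O(\log^6 n)$. This factor does not depend on the norm, the dimension, or $|V|$. When $|V|\le n$ we determine the quantum error up to a universal constant, in terms of a Dirichlet eigenvalue of the unit ball. As an example, for fixed $d$, estimating the probabilities of all halfspaces in $\R^d$ to within $\eps$ takes $\widetilde\Theta(\eps^{-2d/(d+1)})$ runs in the worst case. We count only runs of the code, and not the other computation.
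\end{abstract}

\section{Introduction}

Let $\by$ be a random variable with values in $[0,1]$ and mean $\mu$. Averaging $n$ independent draws gives $\mu$ to within $O(1/\sqrt n)$, and there are two familiar ways to do better. Someone who knows the distribution can average $n$ evenly spaced quantiles and be within $1/n$. This is the simplest \emph{quasi-Monte Carlo} rule. Someone who does not know the distribution, but has a quantum computer and ``the code'' that generates $\by$, can also achieve error $O(1/n)$, by running the code $n$ times~\cite{BHMT02}. Kothari and O'Donnell~\cite{KO23} sharpened the latter bound to $O(\sigma/n)$ for every real random variable, with no prior knowledge of its standard deviation $\sigma$.

\emph{Is it an accident that the two rates agree?} To test this we should estimate many means at once, because quasi-Monte Carlo rates then vary widely. For example, $n$ well-placed points in the plane reproduce the probabilities of all axis-parallel rectangles to within $\widetilde O(1/n)$, but those of all halfplanes only to within $\Theta(n^{-3/4})$. These exponents come from geometry and have no evident connection to quantum computing. We show that the quantum rate follows them in every case.

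To state the result, let $V$ be a known finite subset of a real normed space, and let $\by$ be a random element of $V$ with distribution $p$ and mean $\mu$. This covers any uniformly bounded family $\mathcal F$ of statistics on a finite set of outcomes: associate to the outcome $\omega$ the vector $(f(\omega))_{f\in\mathcal F}$, and use the supremum norm.

\paragraph{Three measures of difficulty:}
\begin{enumerate}
\item $\code_n(V)$ is the infimum of those $\eps$ for which a quantum algorithm, using the code at most $n$ times, achieves $\Pr[\|\widehat\mu-\mu\|\le\eps]\ge 2/3$ for every $p$ and every code for $p$.
\item $\rul_n(V)$ is the worst-case error of the best equal-weight rule:
\[
\rul_n(V)=\sup_p\ \min_{v_1,\dots,v_n\in\mathrm{supp}(p)}\Bigl\|\frac{v_1+\dots+v_n}{n}-\mu\Bigr\|.
\]
\item $\disc_n(V)$ is the \emph{discrepancy}: the maximum, over $k\le n$ and $v_1,\dots,v_k\in V$, of the minimum over signs of $\|{\pm v_1}\pm\dots\pm v_k\|$.
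\end{enumerate}
Throughout, $L=\log_2(2n)$, and $c,C$ denote positive universal constants that may change from line to line.

\begin{theorem}\label{thm:main}
For every finite subset $V$ of a real normed space and every $n\ge1$,
\begin{equation}\label{eq:rule}
cL^{-5}\cdot\rul_n(V)\ \le\ \code_n(V)\ \le\ CL^{6}\cdot\rul_n(V).
\end{equation}
If $0\in V$, which can be arranged by a translation, then also
\begin{equation}\label{eq:disc}
c\cdot\frac{\disc_n(V)}{n}\ \le\ \code_n(V)\ \le\ CL^{5}\cdot\frac{\disc_n(V)}{n}.
\end{equation}
\end{theorem}

The earlier work we know of treats particular sets and norms; see Table~\ref{tab:prior}. The closest results are those of van Apeldoorn~\cite{vA21} and of Cornelissen, Hamoudi, and Jerbi~\cite{CHJ22}. The latter found that in Euclidean norm the worst-case quantum advantage disappears once the dimension exceeds $n$. In the language of Theorem~\ref{thm:main}, this happens because $n$ orthonormal vectors have discrepancy $\sqrt n$.

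\begin{table}[t]\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}\toprule
\textbf{Possible values} & \textbf{Norm} & \textbf{Error with $n$ uses} & \textbf{Reference}\\\midrule
$[0,1]$ & absolute value & $\Theta(1/n)$ & \cite{BHMT02,NW99}\\
$\R$ & absolute value & $O(\sigma/n)$ & \cite{KO23}\\
standard basis of $\R^d$ & $\ell_1$ & $\widetilde\Theta(\min\{1,d/n\})$ & \cite{vA21}\\
unit ball of $\ell_2^d$ & $\ell_2$ & $\widetilde\Theta(\min\{1/\sqrt n,\sqrt d/n\})$ & \cite{CHJ22}\\
unit ball of $\ell_2^d$ & $\ell_\infty$ & $\widetilde O(1/n)$ & \cite{CHJ22,Tan25}\\
any $V\ni0$ with $|V|\le n$ & any & $\Theta(\rho(V)/n)$ & Theorem~\ref{thm:window}\\
any finite $V\ni 0$ & any & $\widetilde\Theta(\disc_n(V)/n)$ & Theorem~\ref{thm:main}\\\bottomrule
\end{tabular}
\caption{Mean estimation from the code. In the last row the tilde hides only powers of $\log n$.}
\label{tab:prior}
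\end{table}

\begin{remark}
Some logarithmic factor is necessary in the upper bounds (Remark~\ref{rem:log}), though we do not know the best power. The lower bounds hold even when the code looks up a random entry of a classical table (Remark~\ref{rem:table}). Unlike~\cite{KO23}, we make no claim of computational efficiency.
\end{remark}

\subsection{Methods}

The quantum problem and the geometric one are linked by the following quantity. We may take the normed space to be $X=(\R^d,\|\cdot\|)$, with unit ball $B$. A \emph{window} is a Lipschitz function $\phi:X\to\R$ that vanishes outside $B$ and has $\int\phi^2=1$. For finite $S\subset X$, put
\[
\rho(S)=\inf_{\text{windows }\phi}\ \max_{v\in S}\|\partial_v\phi\|_{2},
\qquad
\rho_n(V)=\max_{S\subseteq V,\ |S|\le n}\rho(S),
\]
where $\partial_v$ is the derivative along $v$ and $\|\cdot\|_2$ is the $L_2$ norm. By Lemma~\ref{lem:minimax}, $\rho(S)^2$ is the bottom of the Dirichlet spectrum of $-\sum_v w_v\partial_v^2$ on $B$, maximized over probability weights $w$ on $S$.

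\begin{theorem}\label{thm:window}
For every finite $V\ni0$ in a real normed space and every $n\ge1$,
\[
c\,\rho_n(V)/n\ \le\ \code_n(V)\ \le\ C\rho(V)/n.
\]
In particular, $\code_n(V)=\Theta(\rho(V)/n)$ whenever $|V|\le n$.
\end{theorem}

The upper bound uses Jordan's gradient method~\cite{Jor05}, as do~\cite{vA21,CHJ22,Tan25}. We translate a window by $\mu$, supplying the required phase at each frequency with the estimator of~\cite{KO23}. That estimator adapts to the variance at each frequency, so no logarithm is lost. The lower bound runs in the opposite direction. On a suitable random input, the error of any algorithm has small Fisher information, and the square root of its density yields a window.

\paragraph{Going from Theorem~\ref{thm:window} to Theorem~\ref{thm:main}.}
For $n$ vectors, $\rho$ and hereditary discrepancy agree up to powers of $\log n$, by results of~\cite{DNTT18,GFL26,KL26}. The main difficulty is that $V$ may be far larger than $n$. A discrepancy bound then provides a window for each $n$-subset, while $V$ as a whole may have no good window.

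We therefore split $\by$ into a part in the span of a few classical samples, which we estimate quantumly, and a residual, which we estimate classically. A related split appears in the work of Nikolov, Talwar, and Zhang on discrepancy and differential privacy~\cite{NTZ13}. Ridge regression gives a good split for the points used to choose its inner product, but we need one for fresh points. We obtain it by bagging~\cite{Bre96}, that is, by averaging the regression over resampled data. An analyticity argument shows that this loses only $O(\log^2n)$ in any norm. The argument is modeled on Pisier's treatment of the Rademacher projection~\cite{Pis82} and on the use of Markov's polynomial inequality in~\cite{EI20}.

\subsection{Applications}

By~\eqref{eq:disc}, discrepancy bounds translate into quantum query bounds. In these examples the outcome lies in a known finite set, such as the set of machine numbers, and the bounds are for the worst such set. Adding the zero vector to $V$ does not increase $\disc_n$, so the hypothesis $0\in V$ matters only for lower bounds.

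\paragraph{Halfspaces, and the risk of every portfolio.}
Suppose the code simulates the returns of $d$ assets. Knowing the loss distribution of every portfolio amounts to knowing the probability of every halfspace. Classically this takes $\Theta(1/\eps^2)$ samples for fixed $d$.

\begin{corollary}
Fix $d\ge2$. Given the code for a random point in a known finite subset of $\R^d$, one can estimate the probabilities of all halfspaces simultaneously to within $\eps$, with confidence $2/3$, using the code $\widetilde O(\eps^{-2d/(d+1)})$ times. For each small $\eps$ there is a finite subset for which $\Omega(\eps^{-2d/(d+1)})$ uses are necessary.
\end{corollary}
\begin{proof}
The largest halfspace discrepancy of $n$ points is $\Theta(n^{1/2-1/(2d)})$~\cite{Ale90,Mat95}. Repeated points cancel in pairs, so~\eqref{eq:disc} gives the upper bound. For the lower bound, take an extremal set, add a point outside its convex hull, and translate that point's vector to $0$. Halfspaces that miss the new point are unaffected by the translation. One of them contains the whole extremal set, and each halfspace or its complement is among them. So at least half of the discrepancy survives.
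\end{proof}

\paragraph{Boxes.}
Axis-parallel boxes in fixed dimension have polylogarithmic discrepancy~\cite{Mat99}. Hence the whole joint distribution function can be estimated with $\widetilde O(1/\eps)$ uses.

\paragraph{H\"older functions.}
Fix $0<\alpha\le1$, and consider all $f:[0,1]\to\R$ with $f(0)=0$ and $|f(s)-f(t)|\le|s-t|^\alpha$. Alternating the signs in sorted order gives $\disc_n\le n^{1-\alpha}+1$, and the points $i/n$ give $\disc_n\ge n^{1-\alpha}/2$. The complexity is therefore $\widetilde\Theta(\eps^{-1/\alpha})$. An $\eps$-net of this family has $\exp(\Omega(\eps^{-1/\alpha}))$ members, so here it is essential that our logarithms do not involve the number of statistics.

\section{Preliminaries}

\subsection{Having the code}

We use the model of~\cite{KO23}.

\begin{definition}
A \emph{synthesizer} for a distribution $p$ on $V$ is a unitary $\mathcal P$ with
\[
\mathcal P\ket{0}=\sum_{v\in V}\sqrt{p(v)}\,\ket{v}\ket{\mathrm{garbage}_v},
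\]
where the garbage states are arbitrary unit vectors. A \emph{use of the code} is one application of controlled-$\mathcal P$ or controlled-$\mathcal P^\dagger$. Algorithms know $V$, the norm, and the sizes of the registers. They have finite workspace and finitely many possible outputs.
\end{definition}

One use yields a classical sample. The code for $\by$ also serves as code for any known function of $\by$.

\begin{theorem}[{\cite[Theorem 1.1]{KO23}}]\label{thm:KO}
Let $n\ge1$ and $0<\delta\le1/3$. Given the code for a real random variable with unknown standard deviation $\sigma$, a quantum algorithm making $O(n\log(1/\delta))$ uses estimates its mean to within $\sigma/n$, except with probability $\delta$.
\end{theorem}

\subsection{Gaussian vectors}

We write $|\cdot|$ for Euclidean and Hilbert space norms. For a positive definite matrix $\Lambda$, put
\[
|v|_\Lambda=(v^\top\Lambda^{-1}v)^{1/2},\qquad \ell(\Lambda)=(\E\|Z\|^2)^{1/2}\quad\text{for } Z\sim N(0,\Lambda).
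\]
Applying Cauchy--Schwarz to a norming functional of $v$ gives $\|v\|\le\ell(\Lambda)|v|_\Lambda$. By Jensen's inequality, $\E\|Z\|^2$ is monotone in the covariance of a centered Gaussian $Z$. Define
\[
\gamma(S)=\inf\{\ell(\Lambda): |v|_\Lambda\le1\text{ for all }v\in S\},\qquad \gamma_n(V)=\max_{S\subseteq V,\ |S|\le n}\gamma(S).
\]
We need the two main theorems of Dadush, Nikolov, Talwar, and Tomczak-Jaegermann. Their logarithms involve the dimension, which is at most $n$ after restricting to the span of $n$ vectors.

\begin{theorem}[\cite{DNTT18}]\label{thm:DNTT}
For finite $V$ containing a nonzero vector:
\begin{enumerate}
\item[(a)] $\gamma_n(V)\le CL^{5/2}\,\disc_n(V)$.
\item[(b)] $\disc_n(V)\le CL\cdot\max\vol(K)^{-1/k}$. The maximum is over $1\le k\le n$ and linearly independent $v_1,\dots,v_k\in V$, with $K=\{a\in\R^k:\|\sum_i a_iv_i\|\le1\}$.
\end{enumerate}
\end{theorem}

We also use the following case of the matrix Bernstein inequality.

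\begin{fact}[\cite{Tro12}]\label{fact:bern}
Let $Y_j$ be independent, mean-zero, symmetric $m\times m$ matrices with $\|Y_j\|_{\mathrm{op}}\le1/\lambda$ and $\sum_j\E Y_j^2\preceq(2/\lambda)I$. Then $\sum_jY_j\preceq I/2$, except with probability at most $me^{-\lambda/18}$.
\end{fact}

From now on we assume $0\in V$ and, to avoid a trivial case, $V\ne\{0\}$.

\section{Establishing Theorem~\ref{thm:window}: windows}

Section~\ref{sec:alg} turns a window into an algorithm. Section~\ref{sec:facts} gives two facts about windows, and Section~\ref{sec:lower} uses them to turn an algorithm into a window.

\subsection{Algorithm description}\label{sec:alg}

\begin{proposition}\label{prop:shift}
Suppose we are given a window $\phi$, a number $\eps>0$, an integer $k\ge1$, and the code for a random vector $\bw$ with known finite range. There is an algorithm making $O(k)$ uses that, provided $\E\|\partial_{\bw}\phi\|_2^2\le(k\eps)^2$, estimates $\E\bw$ to within $\eps$ with probability at least $.99$.
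\end{proposition}
\begin{proof}
Rescale $\bw$ so that $\eps=1$, and write $\nu=\E\bw$. Choose a cube whose interior contains $B$ and every possible $\nu+B$. Expand $\phi=\sum_hc_he_h$ in the orthonormal Fourier basis $e_h(x)\propto e^{\mathrm i\langle h,x\rangle}$ of this cube. Then $\phi(\cdot-\nu)$ has coefficients $c_he^{-\mathrm i\langle h,\nu\rangle}$. Let $\sigma_h$ be the standard deviation of $\langle h,\bw\rangle$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_h|c_h|^2\sigma_h^2\le\E\sum_h|c_h|^2\langle h,\bw\rangle^2=\E\|\partial_{\bw}\phi\|_2^2\le k^2.
\end{equation}

Prepare $\sum_hc_h\ket h\ket0$. Controlled on $h$, run Theorem~\ref{thm:KO} coherently on $\langle h,\bw\rangle$, with parameters $20k$ and $\delta=1/1600$. Multiply by $e^{-\mathrm it}$, where $t$ is the estimate, and then run the estimator backward. All branches call the same synthesizer, so this takes $O(k)$ uses in total.

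In branch $h$, the squared distance from the result to $e^{-\mathrm i\langle h,\nu\rangle}\ket0$ is
\[
\E_t\bigl|e^{-\mathrm it}-e^{-\mathrm i\langle h,\nu\rangle}\bigr|^2\le\frac{\sigma_h^2}{400k^2}+4\delta .
\]
Identify $\ket h$ with $e_h$. By~\eqref{eq:parseval}, the whole state is within $1/\sqrt{200}<.071$ of $\phi(\cdot-\nu)\otimes\ket0$.

To make the register finite, truncate the Fourier series so that the normalized initial state moves by at most $.01$. Since $\phi(\cdot-\nu)$ vanishes outside $\nu+B$, measuring position gives a point outside that ball with probability at most $.081^2<.007$. A discrete Fourier transform on a fine enough grid performs this measurement with failure probability below $.01$.
\end{proof}

For any linear functional $f$ and any window $\phi$, integration by parts gives
\begin{equation}\label{eq:ibp}
f(v)=-2\int f\phi\,\partial_v\phi .
\end{equation}
Hence $\|v\|\le2\rho(V)$ for $v\in V$. So outputting $0$ proves the upper bound of Theorem~\ref{thm:window} when $n$ is below a constant. For larger $n$, apply Proposition~\ref{prop:shift} with $k=\lfloor n/C\rfloor$ and a nearly optimal window.

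\subsection{Two facts about windows}\label{sec:facts}

\begin{lemma}\label{lem:minimax}
$\rho(S)^2=\max_w\inf_\phi\sum_{v\in S}w_v\|\partial_v\phi\|_2^2$, where $w$ ranges over probability weights on $S$.
\end{lemma}
\begin{proof}
The inequality ``$\ge$'' is clear. If $\phi_0,\phi_1$ are windows and $0\le t\le1$, then $\phi=\sqrt{(1-t)\phi_0^2+t\phi_1^2}$ is a window, and $(\partial_v\phi)^2\le(1-t)(\partial_v\phi_0)^2+t(\partial_v\phi_1)^2$ almost everywhere. So the vectors in $\R^S$ that dominate some $(\|\partial_v\phi\|_2^2)_{v\in S}$ form a convex set. This set misses the open orthant $(-\infty,\rho(S)^2)^S$, and a separating hyperplane supplies $w$.
\end{proof}

For a smooth positive density $P$ on $X$, let $J_P(v)=\int(\partial_vP)^2/P$ be its Fisher information along $v$. For $N(0,\Lambda)$ this equals $|v|_\Lambda^2$.

\begin{lemma}\label{lem:cutoff}
If $P$ gives mass at least $2/5$ to $rB$, then some window $\phi$ satisfies $\|\partial_v\phi\|_2\le50r\sqrt{J_P(v)}$ for all $v$.
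\end{lemma}
\begin{proof}
Fix $v\neq0$, and write $J=J_P(v)$ and $t=3r/\|v\|$. Shifting $P$ by $\pm tv$ moves it by at most $t\sqrt J/2$ in total variation. The balls $rB$ and $\pm tv+rB$ are disjoint, so $1\ge6/5-t\sqrt J$. That is, $\|v\|\le15r\sqrt J$.

Let $\phi_0(x)=\sqrt{P(x)}\cdot\min\{1,(2-\|x\|/r)_+\}$. It is supported in $2rB$ and satisfies $\|\phi_0\|_2^2\ge2/5$ and
\[
\|\partial_v\phi_0\|_2\le\tfrac12\sqrt J+\|v\|/r\le15.5\sqrt J .
\]
Normalizing $x\mapsto\phi_0(2rx)$ gives the window.
\end{proof}

\subsection{Every algorithm yields a window}\label{sec:lower}

Let $S\subseteq V$ have at most $n$ elements, and take an algorithm with $n$ uses and error $\eps$. We show that $\rho(S)\le Cn\eps$.

Take $w$ from Lemma~\ref{lem:minimax}. List each $v\in S$ exactly $\lceil nw_v\rceil$ times, and pad the list with zeros to obtain $v_1,\dots,v_k$ with $k=2n$. Every window then satisfies
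\begin{equation}\label{eq:list}
\sum_{i\le k}\|\partial_{v_i}\phi\|_2^2\ge n\rho(S)^2 .
\end{equation}

\paragraph{The hard codes.}
Let $D=2k$. For a unit vector $u\in\R^D$, define the unit vector
\[
\ket{\psi_u}=\sum_{i\le D}\sum_{\pm}\tfrac12\bigl(D^{-1/2}\pm u_i\bigr)\ket{i,\pm}.
\]
Take the initial state $\ket0$ to be orthogonal to all the $\ket{i,\pm}$. The reflection
\[
O_u=I-(\ket0-\ket{\psi_u})(\bra0-\bra{\psi_u})
\]
prepares $\ket{\psi_u}$, and its entries are polynomials of degree at most $2$ in $u$.

Let $\by^+$ equal $v_i$ on outcome $(i,+)$ with $i\le k$, and $0$ on all other outcomes. Define $\by^-$ in the same way from the outcomes $(i,-)$. Following $O_u$ by a computation of the value gives a synthesizer for either one; the signs of the amplitudes go into the garbage. Writing $a=(u_1,\dots,u_k)$, we have
\[
\E\by^+-\E\by^-=m(a):=D^{-1/2}\sum_{i\le k}a_iv_i .
\]
Run the algorithm on both and subtract. The output $z$ satisfies $\|z-m(a)\|\le2\eps$ with probability at least $4/9$.

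Defer all measurements, let $\Psi(u)$ be the final state, and let $\Pi_z$ be the projector for output $z$. The entries of $\Psi$ are polynomials of degree at most $4n$, so on the sphere they are sums of spherical harmonics of degree at most $4n$. Degree $j$ has Laplace eigenvalue $j(j+D-2)$. Therefore, for uniform $u$,
\begin{equation}\label{eq:sphere}
\E_u|\nabla_{\mathrm{sphere}}\Psi(u)|^2\le4n(4n+D-2)\le32n^2 .
\end{equation}

\paragraph{The prior.}
Write $u=(a,\sqrt{\eta}\,b)$, where $\eta=1-|a|^2$ and $b$ is a unit vector in $\R^k$. For uniform $u$, the vector $b$ is uniform and independent of $a$, and $a$ has density $\pi\propto\eta^{(k-2)/2}$ on the Euclidean unit ball. Let $G(a)$ be the function
\[
b\ \longmapsto\ \kappa\,\eta\sqrt{\pi}\cdot\Psi(a,\sqrt\eta\,b),
\]
regarded as a vector in the $L_2$ space over uniform $b$. Choose $\kappa$ so that $\int|G(a)|^2da=1$. Then $\kappa^{-2}=\E\eta^2\ge(\E\eta)^2=1/4$.

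We bound the derivatives of the two factors. First, $|\nabla(\eta\sqrt\pi)|=\frac{k+2}2|a|\sqrt\pi\le2n\sqrt\pi$. Second, the differential of $a\mapsto(a,\sqrt\eta\,b)$ has squared operator norm $1/\eta$, so $\eta^2\sum_i|\partial_{a_i}\Psi|^2\le|\nabla_{\mathrm{sphere}}\Psi|^2$. The cross terms vanish because $|\Psi|=1$. Using~\eqref{eq:sphere},
\begin{equation}\label{eq:energy}
\sum_{i\le k}\int|\partial_{a_i}G|^2\,da\le4(4n^2+32n^2)=144n^2 .
\end{equation}

\paragraph{The error distribution.}
The rest is a form of the van Trees argument~\cite{GL95}. Draw $a$ with density $|G(a)|^2$, draw $b$ uniformly, and run the algorithm. The pair $(a,z)$ has density $Q(a,z)=|\Pi_zG(a)|^2$, and
\[
\sum_z\frac{(\partial_{a_i}Q)^2}{Q}\le4|\partial_{a_i}G|^2,
\]
where $0/0=0$. Add to $z-m(a)$ an independent centered Gaussian with density $g$. The sum has the smooth positive density
\[
P(x)=\sum_z\int Q(a,z)\,g(x-z+m(a))\,da .
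\]
If the Gaussian is small enough, $P$ gives mass at least $2/5$ to $3\eps B$.

Since $Q$ vanishes at $|a|=1$, integration by parts in $a_i$ gives
\[
D^{-1/2}\,\partial_{v_i}P(x)=-\sum_z\int\partial_{a_i}Q(a,z)\,g(x-z+m(a))\,da .
\]
Applying Cauchy--Schwarz and integrating over $x$, we get $J_P(v_i)\le4D\int|\partial_{a_i}G|^2da$. By~\eqref{eq:energy}, $\sum_iJ_P(v_i)\le Cn^3$. Lemma~\ref{lem:cutoff} now provides a window with $\sum_i\|\partial_{v_i}\phi\|_2^2\le C\eps^2n^3$. Comparing with~\eqref{eq:list} gives $\rho(S)\le Cn\eps$, which completes the proof of Theorem~\ref{thm:window}.\qed

\begin{remark}\label{rem:table}
The bound persists if $\by$ is a uniformly random entry of an arbitrarily long table, given by a standard query oracle. To simulate a table of independent draws, give each entry a private register in state $\ket0$. Answer a query by applying $O_u$ to that register, reading off the value coherently, and applying $O_u$ again; this is the purification idea of~\cite{Zha19}. It doubles the number of uses. The mean of a long table is arbitrarily close to the true mean with probability arbitrarily close to $1$, so the same proof applies.
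\end{remark}

\section{Handling large supports}\label{sec:large}

In this section we prove an upper bound that involves only subsets of $V$ of size at most $n$.

\begin{theorem}\label{thm:large}
For every finite $V\ni0$ and every $n\ge1$, we have $\code_n(V)\le CL^{5/2}\gamma_n(V)/n$.
\end{theorem}

\subsection{Algorithm description}

Fix $k\ge1$, and put $\Gamma=2\gamma_{2k}(V)$ and $\lambda=18\ln(100k^2)$. For each $T\subseteq V$ with $|T|\le2k$, fix a matrix $\Lambda_T$ such that $\ell(\Lambda_T)\le\Gamma$ and $|v|_{\Lambda_T}\le1$ on $T$. Note that $\|v\|\le\Gamma$ for every $v\in V$.

\paragraph{Sampling.}
Draw four independent $k$-tuples $x,y^1,y^2,y^3$ of classical samples of $\by$. Define $M:\R^k\to X$ by $Ma=\sum_ia_ix_i$, so that
\begin{equation}\label{eq:M}
\|Ma\|\le\sqrt k\,\Gamma|a| .
\end{equation}

\paragraph{Ridge regression.}
For any tuple $z\in V^k$, give $X$ the inner product of $|\cdot|_{\Lambda_T}$, where $T=x\cup z$ is the set of entries of the two tuples. With adjoints taken in that inner product, put $A=MM^*$ and
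\[
a_j(z)=M^*(A+\lambda I)^{-1}z_j,\qquad r_j(z)=z_j-Ma_j(z)=\lambda(A+\lambda I)^{-1}z_j .
\]
Since $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$ for all $s\geq 0$, we always have $|a_j(z)|^2\le1/\lambda$.

\paragraph{Bagging.}
For $v\in V$, let $\bar a_j(v)$ be the average of $a_j(z)$ when $z_j=v$ and each other $z_i$ is chosen from $y^1_i,y^2_i$ by an independent fair coin. Put
\[
\bar r_j(v)=v-M\bar a_j(v),\qquad\Phi(v)=\frac1k\sum_jM\bar a_j(v).
\]
These functions depend only on $x,y^1,y^2$, and they satisfy
\begin{equation}\label{eq:split}
\mu=\frac1k\sum_j\E_{\by}\bar r_j(\by)+\E_{\by}\Phi(\by).
\end{equation}

\paragraph{Estimation.}
Let $s_j=\bar r_j(y^3_j)$, and estimate the first term of~\eqref{eq:split} by $\frac1k\sum_js_j$. For the second term, put
\[
\Lambda=\Lambda_{x\cup y^3}+\sum_js_js_j^\top .
\]
Lemma~\ref{lem:cutoff}, applied to $N(0,\Lambda)$ with $r=2\ell(\Lambda)$, gives a window with
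\begin{equation}\label{eq:gausswindow}
\|\partial_v\phi\|_2\le100\,\ell(\Lambda)\,|v|_\Lambda\quad\text{for all }v\in X.
\end{equation}
Run Proposition~\ref{prop:shift} on $\Phi(\by)$ with this window and $\eps=300\,\ell(\Lambda)/k$. Output the sum of the two estimates. The whole algorithm makes $O(k)$ uses.

\subsection{Residual analysis}

Let $g_1,\dots,g_k$ be standard Gaussians, independent of each other and of the samples. We begin with the points that helped to choose the inner product.

\begin{lemma}\label{lem:ridge}
If $x$ and $z$ are independent $k$-tuples of samples, then $\E\|\sum_jg_jr_j(z)\|^2\le4\lambda\Gamma^2$.
\end{lemma}
\begin{proof}
Condition on the unordered pairs $\{x_j,z_j\}$. This fixes the inner product, and the order within each pair is an independent fair coin. Work in the span of the $2k$ points. Put $A'=\sum_jz_jz_j^*$ and $W=A+A'+\lambda I$, noting that $W$ does not depend on the coins. Let
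\[
U_j=W^{-1/2}x_jx_j^*W^{-1/2},\qquad U_j'=W^{-1/2}z_jz_j^*W^{-1/2}.
\]
These are positive semidefinite, have norm at most $1/\lambda$, and satisfy $\sum_j(U_j+U_j')\preceq I$. The matrices $Y_j=U_j'-U_j$ are independent with mean zero, and $Y_j^2\preceq(2/\lambda)(U_j+U_j')$.

By Fact~\ref{fact:bern}, except with probability $1/(50k)$ we have $A'-A\preceq W/2$, and hence $A'\preceq3(A+\lambda I)$. In that case
\[
\sum_jr_jr_j^*=\lambda^2(A+\lambda I)^{-1}A'(A+\lambda I)^{-1}\preceq3\lambda I .
\]
In every case $\sum_jr_jr_j^*\preceq kI$. The standard Gaussian of our inner product is $N(0,\Lambda_{x\cup z})$. So by monotonicity in the covariance, the expectation is at most $(3\lambda+1/50)\Gamma^2$.
\end{proof}

The next lemma transfers this bound to fresh points. We know nothing about how $\Lambda_T$ varies with $T$, so the necessary stability must come from the bagging.

\begin{lemma}\label{lem:bag}
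Let $R=(\E\|\sum_jg_js_j\|^2)^{1/2}$, where the expectation includes all four tuples of samples. Then $R\le C\log^{5/2}(2k)\,\Gamma$.
\end{lemma}
\begin{proof}
For $\tau\in\mathbb C$, define weights $\pi_\tau(1)=\pi_\tau(2)=(1-\tau)/2$ and $\pi_\tau(3)=\tau$, which sum to $1$. For $\xi\in\{1,2,3\}^k$, let $y^\xi$ be the tuple with entries $y_i^{\xi_i}$. Consider
\[
H(\tau)=\sum_{\xi}\Bigl(\prod_i\pi_\tau(\xi_i)\Bigr)\sum_{j:\,\xi_j=3}g_j\,r_j(y^\xi).
\]
This is a polynomial in $\tau$ whose coefficients lie in $L_2(X)$, the space of square-integrable random vectors. Collecting the terms for each $j$,
\begin{equation}\label{eq:H}
H(\tau)=\tau\sum_jg_j\bigl(y^3_j-Mb_j(\tau)\bigr),\qquad
b_j(\tau)=\sum_{\xi:\,\xi_j=3}\Bigl(\prod_{i\ne j}\pi_\tau(\xi_i)\Bigr)a_j(y^\xi).
\end{equation}
Since $b_j(0)=\bar a_j(y^3_j)$, we have $H'(0)=\sum_jg_js_j$.

\emph{A good bound on an interval.} For $0\le\tau\le1$ the weights are probabilities. For each fixed $\xi$, the tuple $y^\xi$ consists of independent samples, independent of $x$. Deleting terms from a Gaussian sum only lowers its covariance. So Lemma~\ref{lem:ridge} and the triangle inequality give
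\[
\|H(\tau)\|_{L_2(X)}\le\beta:=2\sqrt\lambda\,\Gamma .
\]

\emph{A crude bound on a disk.} For $|\tau|\le1/4$ we have $\sum_{t=1}^3|\pi_\tau(t)|^2\le27/32<1$. Hence, for every scalar function $f$ on $V$,
\[
\E\Bigl|\sum_t\pi_\tau(t)f(y_i^t)\Bigr|^2=|\E f(\by)|^2+\sum_t|\pi_\tau(t)|^2\,\mathrm{Var}[f(\by)]\le\E|f(\by)|^2 .
\]
So taking this weighted sum in one slot is a contraction from $L_2(p)$ to $L_2(p^{\otimes3})$. A tensor product of Hilbert space contractions is a contraction. Conditioning on $x$ and $y^3_j$, and applying this to each coordinate of $a_j$, we get $\E|b_j(\tau)|^2\le1$. By~\eqref{eq:M} and~\eqref{eq:H}, the real and imaginary parts of $H(\tau)$ each have $L_2(X)$ norm at most $k^{3/2}\Gamma/2$.

\emph{Combining the bounds.} Choose a norm-one real linear functional on $L_2(X)$ that takes the value $R$ at $H'(0)$, and apply it to the coefficients of $H$. The result is a real polynomial $h$ with $h'(0)=R$. It satisfies $|h|\le\beta$ on $[0,1]$ and $|h|\le k^2\beta$ on the disk $|\tau|\le1/4$.

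By Cauchy's estimate, the $i$th coefficient of $h$ is at most $4^ik^2\beta$ in absolute value. Truncating at degree $m=\lceil2\log_2(2k)\rceil$ therefore changes $h$ by at most $2^{-m}k^2\beta\le\beta$ on $[0,1/8]$. The truncation is thus bounded by $2\beta$ on that interval, and Markov's inequality for polynomials gives
\[
R\le\frac{2m^2}{1/8}\cdot2\beta\le C\log^{5/2}(2k)\,\Gamma.\qedhere
\]
\end{proof}

\subsection{Error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Write $\E'$ for expectation conditional on $x,y^1,y^2$. Under this conditioning the $s_j$ are independent. Symmetrization, followed by the usual comparison of random signs with Gaussians, gives
\begin{equation}\label{eq:classical}
\E\Bigl\|\sum_j(s_j-\E\nolimits's_j)\Bigr\|\le2\sqrt{\pi/2}\,\E\Bigl\|\sum_jg_js_j\Bigr\|\le3R .
\end{equation}
So the classical estimate is within $30R/k$ of its target, except with probability $.1$. Also $\E\ell(\Lambda)\le\Gamma+R$, so $\ell(\Lambda)\le10(\Gamma+R)$, except with probability $.1$.

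It remains to check the promise of Proposition~\ref{prop:shift}. Let $\alpha_j=\bar a_j(y^3_j)$, and put $\widehat\Sigma=\sum_j\alpha_j\alpha_j^\top$ and $\Sigma=\E'\widehat\Sigma$. Since $|\alpha_j|^2\le1/\lambda$, Fact~\ref{fact:bern} applies conditionally to
\[
Y_j=(\Sigma+I)^{-1/2}\bigl(\E\nolimits'\alpha_j\alpha_j^\top-\alpha_j\alpha_j^\top\bigr)(\Sigma+I)^{-1/2}.
\]
It shows that $\Sigma\preceq2\widehat\Sigma+I$, except with probability $.01$.

By the definition of $\Lambda$, each of $x_i$, $y^3_j$, $s_j$ has $|\cdot|_\Lambda$-norm at most $1$. Hence $|M\alpha_j|_\Lambda=|y^3_j-s_j|_\Lambda\le2$. Whenever $\Sigma\preceq2\widehat\Sigma+I$, convexity gives
\[
\E_{\by}|\Phi(\by)|_\Lambda^2\le\frac1k\,\mathrm{tr}\bigl(M^\top\Lambda^{-1}M\,\Sigma\bigr)
\le\frac1k\Bigl(2\sum_j|M\alpha_j|_\Lambda^2+\sum_i|x_i|_\Lambda^2\Bigr)\le9 .
\]
Together with~\eqref{eq:gausswindow}, this is the promise.

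Thus $O(k)$ uses give error $C(\Gamma+R)/k$, except with probability at most $.22$. Now take $k=\lfloor n/C\rfloor\le n/2$ and apply Lemma~\ref{lem:bag}. If $n$ is too small for this, output $0$, whose error is at most $\gamma_1(V)$.
\end{proof}

\section{Consequences}

We now deduce Theorem~\ref{thm:main}. All the remaining steps are classical.

\subsection{Discrepancy}

The upper bound in~\eqref{eq:disc} follows from Theorems~\ref{thm:large} and~\ref{thm:DNTT}(a). For the lower bound we need to obtain signs from a window. The next lemma is not ours. It is the principle behind the work of Guo, Fang, and Lu on the Koml\'os problem~\cite{GFL26}, in the form given by Karingula and Lovett~\cite{KL26}. We include the short proof, adapted to densities.

\begin{lemma}\label{lem:signs}
Let $P$ be a compactly supported probability density on $X\times\{0,1\}^m$, with barycenter $b\in X\times\R^m$. Let $u_1,\dots,u_k\in X$, and suppose that each shift by $6u_i$ moves $P$ by at most $1/3$ in total variation. Then for some signs, $b\pm u_1\pm\dots\pm u_k$ lies in the convex hull of $\{P>0\}$.
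\end{lemma}
\begin{proof}
We induct on $k$, for all $m$ at once. The case $k=0$ is clear. For $k\geq1$, let $P_\pm(x)=P(x\pm3u_k)$, and define a density with one more binary coordinate by
\[
Q(x,0)=\tfrac12\max\{P_+(x),P_-(x)\},\qquad Q(x,1)=\tfrac12\min\{P_+(x),P_-(x)\}.
\]
Its barycenter is $(b,\theta)$ with $\theta\ge1/3$. Sorting a pair of numbers is an $\ell_1$ contraction, so $Q$ satisfies the hypothesis for $u_1,\dots,u_{k-1}$. Hence, for some $z=b\pm u_1\pm\dots\pm u_{k-1}$, the point $(z,\theta)$ is a convex combination of points of $\{Q>0\}$.

For a point $(x,0)$ in this combination, at least one of $x\pm3u_k$ lies in $\{P>0\}$. For a point $(x,1)$ both do, and such points have total weight $\theta$. So the convex hull of $\{P>0\}$ contains $z+3tu_k$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\theta\ge2/3$. Any such interval contains $1/3$ or $-1/3$.
\end{proof}

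Suppose a window has $\|\partial_{v_i}\phi\|_2\le r$ for all $i$. A shift by $tv_i$ moves the density $\phi^2$ by at most $|t|r$ in total variation, so the lemma applies with $u_i=v_i/(18r)$. Both $b$ and the resulting point lie in $B$. Therefore
\begin{equation}\label{eq:signs}
\min_{\pm}\|{\pm v_1}\pm\dots\pm v_k\|\le36\,\rho(\{v_1,\dots,v_k\}).
\end{equation}
So $\disc_n(V)\le36\rho_n(V)$, and Theorem~\ref{thm:window} completes the proof of~\eqref{eq:disc}.

\subsection{Quadrature rules}

Both $\code_n$ and $\rul_n$ are invariant under translation, so we may keep assuming $0\in V$. The next lemma and~\eqref{eq:disc} give the upper bound in~\eqref{eq:rule}.

\begin{lemma}
$\disc_n(V)\le CL\cdot n\,\rul_n(V)$.
\end{lemma}
\begin{proof}
Take $v_1,\dots,v_k$ and $K$ as in Theorem~\ref{thm:DNTT}(b), and let $\Delta=\{a\in\R^k_{\ge0}:\sum_ia_i\le n\}$. Given $a\in\Delta$, put mass $a_i/n$ on $v_i$ and the remaining mass on $0$. An optimal rule for this distribution gives an integer point $a'\in\Delta$ with $a-a'\in n\,\rul_n(V)K$.

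So $\Delta$ is covered by $\binom{n+k}{k}\le(2n)^k/k!=2^k\vol(\Delta)$ translates of $n\,\rul_n(V)K$. Comparing volumes gives $\vol(K)^{-1/k}\le2n\,\rul_n(V)$.
\end{proof}

The lower bound in~\eqref{eq:rule} comes from drawing a large sample and repeatedly halving it, a standard device in discrepancy theory~\cite{Mat99}.

\begin{lemma}
$\rul_n(V)\le CL^5\,\code_n(V)$.
\end{lemma}
\begin{proof}
Fix $p$, and use the decomposition of Section~\ref{sec:large} with $k=n$. Since $\code_{2n}\le\code_n$, Lemma~\ref{lem:bag}, Theorem~\ref{thm:DNTT}(a), and~\eqref{eq:disc} give
\[
\Gamma+R\le CL^5\disc_{2n}(V)\le CL^5n\,\code_n(V).
\]
Choose $N=2^tn$ with $n^3\le N\le2n^3$, and draw $N$ fresh samples in batches of $n$. Write the $j$th member $v$ of each batch as $\bar r_j(v)+M\bar a_j(v)$. By~\eqref{eq:classical}, the residuals contribute expected error at most $3R/n$ to the sample mean. The average of the coefficient vectors has expected Euclidean error at most $1/\sqrt N$, so by~\eqref{eq:M} it contributes at most $\Gamma/n$. Hence some $N$ points of $\mathrm{supp}(p)$ have average within $CL^5\code_n(V)$ of $\mu$.

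Now suppose we have $2m$ points with $m\ge n$, and pair them up. The differences within the pairs form a set with $\rho\le2\rho_{2m}(V)$. Choose signs for these differences by~\eqref{eq:signs}, and keep the member of each pair that receives a plus sign. The average moves by at most
\[
\frac{72\rho_{2m}(V)}{2m}\le C\,\code_{2m}(V)\le C\,\code_n(V),
\]
by Theorem~\ref{thm:window}. After $t=O(L)$ such steps, $n$ points remain.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:log}
The upper bounds in Theorem~\ref{thm:main} cannot hold with a constant factor. Let $V\subset\ell_\infty^n$ consist of $0$ and the columns of the $n\times n$ triangular all-ones matrix. Quantiles give $\rul_n(V)\le1/n$, and alternating signs give $\disc_n(V)\le1$. On the other hand, applying~\eqref{eq:ibp} to the coordinate functionals factors this matrix through a Hilbert space, and shows that its Schur multiplier norm is at most $2\rho_n(V)$. That norm is $\Omega(\log n)$~\cite{KP70}, so $\code_n(V)=\Omega((\log n)/n)$.
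\end{remark}

\end{document}
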